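# OPTIMAL EXPONENTS FOR THE MATRIX-FREE COMPUTATION OF KKT POINTS IN NONCONVEX SYMMETRIC CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonconvex quadratic function that varies by at most 1 on a bounded, strictly feasible slice of a symmetric cone with barrier parameter $\vartheta$. Its Hessian is available only through products with vectors. A barrier method with truncated conjugate gradient steps finds an $\epsilon$-KKT point in $O(\vartheta/\epsilon)$ iterations and, up to a logarithm, $O((\vartheta/\epsilon)^{3/2})$ products. We prove that neither exponent of $1/\epsilon$ can be lowered, whatever dependence on $\vartheta$ is allowed. For all $\delta>0$ and $\gamma\ge1$ there are problems, with $\vartheta$ depending only on $\delta,\gamma$ and with dimension polynomial in $1/\epsilon$, on which every randomized algorithm needs $\epsilon^{-3/2+\delta}$ successive products. This holds even if each product acts on $\epsilon^{-\gamma}$ vectors. The same problems need $\epsilon^{-1+\delta}$ outer iterations, even if each iteration computes a Krylov subspace of degree $\epsilon^{-\gamma}$ for the scaled Hessian. The bounds use no complexity assumption. They do not apply to methods that read or factorize the whole Hessian.

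**Key words.** interior-point algorithm, trust-region method, symmetric cone, conjugate gradients, oracle complexity

**AMS subject classifications.** 90C26, 90C51, 90C60

## 1. Introduction

We study the cost of finding an approximate Karush–Kuhn–Tucker (KKT) point of
$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\ x\in K,\tag{1.1}$$
where $K$ is a symmetric cone and $Q$ may be indefinite. For the orthant, Ye [22] showed that a complementarity gap $\epsilon$ is reached after a number of trust-region subproblems that is nearly linear in $1/\epsilon$. Faybusovich and Lu [8] extended his method to symmetric cones. Barrier methods with complexity bounds for nonquadratic objectives are given by Haeser, Liu, and Ye [10], He and Lu [11], and Dvurechensky and Staudigl [7].

Lu and Yuan [14] proposed a primal barrier trust-region algorithm for (1.1). They implemented it with the Steihaug–Toint conjugate gradient method [21], so that $Q$ is used only in products with vectors. In their experiments the number of products was insensitive to the dimension, but the cost rose sharply with the accuracy. They left preconditioning as an open issue. This raises two questions. Can any preconditioner, or any other matrix-free algorithm, improve the worst-case dependence on $\epsilon$? Are about $1/\epsilon$ outer iterations necessary?

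The lower bounds known to us for quadratic problems with bounded barrier parameter come from linear systems, eigenvalues, and the trust-region subproblem. They have order $\epsilon^{-1/2}$ up to logarithms. See Nemirovsky and Yudin [15], Simchowitz, El Alaoui, and Recht [20], Carmon and Duchi [3], Braverman et al. [2], and Dereziński, Epperly, and Meyer [5]. The larger bounds of Carmon et al. [4] for stationary points use nonquadratic functions with a growing number of hidden nonlinearities. Fearnley et al. [9] proved that finding a KKT point of a quadratic program is CLS-complete. That result concerns exponentially small $\epsilon$ and does not identify an exponent.

We settle both exponents for matrix-free algorithms. Consider bounds of the form $f(\vartheta)\,\epsilon^{-\alpha}$ times a power of the logarithm of the dimension, where $f$ is arbitrary. The infimum of the attainable $\alpha$ is $3/2$ for products with $Q$, and it is $1$ for outer iterations based on Krylov subspaces. A variant of the method of [14], with no preconditioning beyond the barrier scaling, attains both. This upper bound uses standard arguments. The contribution of the paper is the lower bound, Theorem 2.1.

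The hard problem contains about $1/\epsilon$ secret keys, and every approximate KKT point displays the last one. Each key is hidden in chains of random orthogonal matrices that can be followed only with the preceding key. For most keys, following these chains takes about $\epsilon^{-1/2}$ products. Several ideas are borrowed:

- Hidden paths come from lower bounds for local search (Aldous [1], Hubáček and Yogev [12]).
- Two alternating registers appear in Schäffer and Yannakakis [19], and circuits are simulated by quadratic penalties in [9].
- The chains are linear-algebraic analogues of time-lock puzzles [18].
- Our one-sided comparison of likelihoods follows Patarin [16].

Section 2 defines the model and states the main theorem. Section 3 proves the upper bound. Sections 4–6 construct the hard problem, and section 7 proves the lower bound. Section 8 contains concluding remarks. One probabilistic lemma is proved in the appendix.

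## 2. Symmetric cones and matrix-free algorithms

Let $K$ be a symmetric cone in a Euclidean space $E$, and let $F=-\ln\det$ be its standard barrier. The parameter $\vartheta$ is the rank of $K$. Each half-line factor contributes 1 to it, and each second-order cone contributes 2. Put $\langle d,h\rangle_x=\langle d,F''(x)h\rangle$. The following facts can be found in Renegar [17].

**LEMMA 2.1.** *Let $x\in K^\circ$.*

(a) *If $\|d\|_x<1$, then $x+d\in K^\circ$ and $\|h\|_{x+d}\ge(1-\|d\|_x)\|h\|_x$ for all $h$.*

(b) *If $\|d\|_x\le1/2$, then $F(x+d)\le F(x)+\langle F'(x),d\rangle+\|d\|_x^2$.*

(c) *$F''(x)x=-F'(x)$, $\|x\|_x^2=\vartheta$, and $F''(x)K=K$.*

We call (1.1) *normalized* if its feasible set $\mathcal F$ is bounded and meets $K^\circ$, and $\max_{\mathcal F}q-\min_{\mathcal F}q\le1$.

**DEFINITION 2.1.** *A point $x\in\mathcal F$ is an $\epsilon$-KKT point if*
$$\langle Qx+c,\,x'-x\rangle\ge-\epsilon\quad\text{for all }x'\in\mathcal F.\tag{2.1}$$

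Condition (2.1) holds whenever some $s\in K$ satisfies $Qx+c-s\in R(A^*)$ and $\langle x,s\rangle\le\epsilon$. This is the measure of accuracy used in [14].

For $x\in\mathcal F\cap K^\circ$, define the scaled Hessian $Q_x:\ker A\to\ker A$ by
$$\langle h,Q_xd\rangle_x=\langle h,Qd\rangle\qquad(h,d\in\ker A).$$
Up to a change of coordinates and a multiple of the identity, this is the operator to which [14] applies conjugate gradients.

**DEFINITION 2.2.** *A matrix-free algorithm knows $K,A,b,c$. It may use randomness and unlimited exact computation. It learns about $Q$ through adaptively chosen calls of two kinds.*

- *A block product of size $S$ takes at most $S$ vectors $g$ and returns the vectors $Qg$.*
- *A Krylov call of size $S$ takes a point $x\in\mathcal F\cap K^\circ$ and at most $S$ vectors $g\in\ker A$. It returns $Q_x^jg$ for all $j\le S$.*

An interior-point iteration that solves its subproblem by conjugate gradients or the Lanczos method applied to $Q_x$ makes a bounded number of calls. The points $x$ need not be close to one another, and no descent is required.

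**THEOREM 2.1.** *Let $\delta>0$ and $\gamma\ge1$. There are constants $\vartheta_0$ and $C$ such that the following holds for all sufficiently small $\epsilon$. There are fixed data $K,A,b,c$ and a random $Q$ for which* (1.1) *is always normalized. The cone $K$ is a product of second-order cones and half-lines, with $\vartheta\le\vartheta_0$ and $\dim E\le\epsilon^{-C}$. A matrix-free algorithm returns an $\epsilon$-KKT point with probability at most $\epsilon$ if either*

(a) *it makes at most $\epsilon^{-3/2+\delta}$ calls, all of them block products of size $\epsilon^{-\gamma}$; or*

(b) *it makes at most $\epsilon^{-1+\delta}$ calls, each a block product or a Krylov call of size $\epsilon^{-\gamma}$.*

The theorem also applies to any stopping rule that adds second-order conditions to (2.1).

## 3. An interior-point trust-region algorithm

Let (1.1) be normalized and let $0<\epsilon<1$. Put $\mu=\epsilon/(2\vartheta)$ and $f=q/\mu+F$. At an iterate $x$, let $H=Q_x/\mu$. Let $p\in\ker A$ be the gradient of $f$ along $\ker A$ with respect to $\langle\cdot,\cdot\rangle_x$.

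**ALGORITHM 3.1.**

*Step 0.* **Initialization.** Choose a strictly feasible $x$ with $F(x)\le\min_{\mathcal F}F+1$. This does not involve $Q$.

*Step 1.* **Negative curvature.** By the Lanczos method, find $v\in\ker A$ with $\|v\|_x=1$ and $\langle v,Hv\rangle_x\le\lambda_{\min}(H)+1$. Choose its sign so that $\langle p,v\rangle_x\le0$. If $\langle v,Hv\rangle_x\le-4$, replace $x$ by $x+v/2$ and repeat Step 1.

*Step 2.* **Truncated conjugate gradients.** Apply the Steihaug–Toint method to
$$\min\ \langle p,d\rangle_x+\tfrac12\langle d,(H+6I)d\rangle_x\quad\text{subject to}\quad d\in\ker A,\ \|d\|_x\le1/12.$$
Stop when $d$ reaches the boundary or $\|p+(H+6I)d\|_x\le1/4$.

*Step 3.* **Update.** If $d$ is on the boundary, replace $x$ by $x+d$ and go to Step 1. Otherwise return $\bar x=x+d$.

**THEOREM 3.1.** *With probability at least $1-\epsilon$, Algorithm* 3.1 *stops after $O(\vartheta/\epsilon)$ iterations and $O((\vartheta/\epsilon)^{3/2}\log(2\dim E/\epsilon))$ products with $Q$. It returns an $\epsilon$-KKT point $\bar x$ such that $Q+6\mu F''(\bar x)$ is positive semidefinite on $\ker A$.*

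*Proof.* Evaluating $q$ at $x\pm d$ with $\|d\|_x<1$ gives $\|H\|\le2/\mu$ and $\|p\|_x\le1/\mu+\sqrt\vartheta$. By Kuczyński and Woźniakowski [13], $O(\mu^{-1/2}\log(\dim E/\eta))$ Lanczos steps from a random start achieve the accuracy in Step 1 with probability $1-\eta$. Take $\eta$ to be a small multiple of $\epsilon\mu$. In Step 2 we then have $H\succeq-5I$, so conjugate gradients need $O(\mu^{-1/2}\log(1/\mu))$ steps.

By Lemma 2.1(b), a move in Step 1 changes $f$ by at most $-1/2+1/4$. The model value in Step 2 is nonpositive, so a move in Step 3 changes $f$ by at most $-3\|d\|_x^2+\|d\|_x^2=-1/72$. The total decrease is at most $1/\mu+1$. This proves both counts.

At termination $r=p+Hd$ satisfies $\|r\|_x\le3/4$. By Lemma 2.1, the vector $s=\mu F''(x)(x+r)$ lies in $K$, and $Q\bar x+c-s$ is orthogonal to $\ker A$. Moreover,
$$\langle\bar x,s\rangle=\mu\langle x+d,x+r\rangle_x\le\mu(\sqrt\vartheta+\tfrac1{12})(\sqrt\vartheta+\tfrac34)\le\epsilon.$$
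Finally, $\langle h,Qh\rangle\ge-5\mu\|h\|_x^2\ge-6\mu\|h\|_{\bar x}^2$ on $\ker A$. ∎

## 4. A function with hidden stationary points

Fix an even integer $m\ge2$ and an integer $L\ge1$, and let $N$ be a large integer. From now on, constants in $O(\cdot)$ may depend on $m$ and $L$, and all statements are for sufficiently large $N$. Write $[N]=\{1,\dots,N\}$.

Near a curved boundary, a gap of $\epsilon$ controls derivatives only to order $\sqrt\epsilon$. A single path with slope $\epsilon$ would therefore contain spurious $\epsilon$-KKT points. We use instead $m$ nested counters with decreasing weights.

A *node of level* $i\le m$ is a sequence $v=(P,t)$, with prefix $P=(t_1,\dots,t_{i-1})\in[N-1]^{i-1}$ and $t\in[N]$. A nonempty prefix $P$ is itself a node, and $P^+$ is obtained by adding 1 to its last entry. List the nodes lexicographically, each before its extensions, as $v_1=(1),\dots,v_T=(N)$. Each node $v$ has a *key* $a_v\in[N]^L$.

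The variables of level $i$ are a counter $\tau_i\in[1,N]$ and the coordinates of two *registers* $u_{i,0},u_{i,1}\in[1,N]^L$. Let $\theta$ collect all $m(2L+1)$ variables. A node $v=(P,t)$ of level $i$ uses the register $u(v)=u_{i,\,t\bmod2}$. Consecutive nodes use different registers.

Fix a smooth nondecreasing $\sigma$ that equals 0 on $(-\infty,1/4]$ and 1 on $[3/4,\infty)$. Fix a smooth $\zeta_0:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. Put
$$\zeta=\zeta_0^2,\qquad\psi(s)=\sigma(s+1)-\sigma(s),\qquad\varphi(s)=\max\{0,1-4s^2\}^3.$$
The integer translates of $\psi$ sum to 1, and $\psi=1$ on $[-1/4,1/4]$. Define $B_\emptyset=1$ and
$$B_v=\prod_{j=1}^L\varphi(u(v)_j-a_{v,j})^{32},\qquad G_v=1-\frac{\|u(v)-a_v\|^2}{LN^2},\qquad\rho_P=\prod_{j<i}\zeta(\tau_j-t_j).$$
These functions take values in $[0,1]$. Let $\partial_v$ denote differentiation in the register $u(v)$ along $a_v-u(v)$. Since $-s\varphi'(s)\ge\varphi(s)\ln(1/\varphi(s))$ wherever $\varphi(s)>0$, we have
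$$\partial_vB_v\ge B_v(1-B_v),\qquad\partial_vG_v=\frac{2\|u(v)-a_v\|^2}{LN^2}.\tag{4.1}$$

With $w_i=(C_0N)^{-i}$, the function to be maximized is
$$\Phi(\theta)=\sum_{i=1}^m\ \sum_{P\in[N-1]^{i-1}}\rho_P\,(w_iV_P+w_{i+1}H_P),\tag{4.2}$$
where
$$V_P=-\tau_i+\sum_{t\le N}2\tau_i\psi(\tau_i-t)B_{(P,t)},\tag{4.3}$$
$$\begin{aligned}H_P={}&\psi(\tau_i-1)B_PG_{(P,1)}+\sum_{t<N}\zeta(\tau_i-t)B_{(P,t+1)}G_{(P,t)}\\&+\mathbf 1_{i>1}\,\psi(\tau_i-N)B_{(P,N)}G_{P^+}+\mathbf 1_{i=m}\sum_{t<N}\zeta(\tau_i-t)B_{(P,t)}G_{(P,t+1)}.\end{aligned}\tag{4.4}$$
We call the four parts of (4.4) the *entry*, *backward*, *exit*, and *forward hints*. A hint $B_vG_{v'}$ pulls $u(v')$ toward $a_{v'}$ once $u(v)$ is near $a_v$. If $v\ne\emptyset$, then $v'$ either precedes $v$ or is its immediate successor.

We have $|V_P|\le N$ and $0\le H_P\le4$, and the functions $\rho_P$ of one level have disjoint supports. We can therefore fix the absolute constant $C_0\ge1$ so that all terms other than the $V_P$ of level $i$ together contribute at most $w_i/4$ in absolute value to $\partial\Phi/\partial\tau_i$.

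**LEMMA 4.1.** *Suppose that for every $i$, every variable $\theta_k$ of level $i$, and every $\theta_k'\in[1,N]$,*
$$(\theta_k'-\theta_k)\,\frac{\partial\Phi}{\partial\theta_k}(\theta)\le N^{-5}w_i.\tag{4.5}$$
*Then rounding $u(v_T)$ to the nearest integer vector gives $a_{v_T}$.*

*Proof.* Call $P\in[N-1]^{i-1}$ *active* if $\rho_P=1$ and $B_P\ge1/2$. We show by downward induction on $i$ that an active $P$ satisfies
$$\psi(\tau_i-N)=1,\qquad B_{(P,N)}\ge1/2.\tag{4.6}$$
The lemma follows from the case $P=\emptyset$.

Let $P$ be active. Consider $v=(P,t)$ with $|\tau_i-t|<1$. By the supports of $\psi$ and $\zeta$, at the given counter values $\Phi$ depends on the register $u(v)$ only through $B_v$ and $G_v$. Both have nonnegative coefficients. Since $\partial_v\Phi\le LN^{-5}w_i$, (4.1) gives two facts.

(i) $\psi(\tau_i-t)B_v(1-B_v)=O(N^{-5})$.

(ii) If the coefficient of $G_v$ is at least $w_{i+2}/2$, then $\|u(v)-a_v\|^2=O(1/N)$, and hence $B_v\ge1/2$.

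Put $\beta_t=1$ if $B_{(P,t)}\ge1/2$, and $\beta_t=0$ otherwise. Put $r_t(\tau)=2\tau\psi(\tau-t)$. Since $\psi\ge0$ has bounded second derivative, $\psi'^2=O(\psi)$. Thus $|r_t'(\tau)|=O(N\sqrt{\psi(\tau-t)})$, and (i) gives $|r_t'(\tau_i)|\,|B_{(P,t)}-\beta_t|=O(N^{-3/2})$. At most two values of $t$ contribute, so
$$\Big|\frac1{w_i}\frac{\partial\Phi}{\partial\tau_i}-\Big(-1+\sum_tr_t'(\tau_i)\beta_t\Big)\Big|\le\frac12.\tag{4.7}$$

Suppose first that $\tau_i\in[t+1/4,t+3/4]$ for some $t<N$. Then (4.5) gives $|\partial\Phi/\partial\tau_i|\le4N^{-5}w_i$. As $r_t'+r_{t+1}'=2$ on this interval, (4.7) forces $\beta_t\ne\beta_{t+1}$.

- If $\beta_{t+1}=1$, the backward hint and (ii) give $\beta_t=1$.
- If $\beta_t=1$ and $i=m$, the forward hint and (ii) give $\beta_{t+1}=1$.
- If $\beta_t=1$ and $i<m$, then $(P,t)$ is active. By induction, its exit hint gives $G_{(P,t+1)}$ a coefficient of at least $w_{i+2}/2$. Hence $\beta_{t+1}=1$.

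Each case is a contradiction.

Therefore $|\tau_i-t|<1/4$ for some $t$, and the inner parenthesis in (4.7) equals $2\beta_t-1$. If $\beta_t=0$, then (4.5) with $\tau_i'=1$ forces $t=1$. The entry hint and (ii) then give $\beta_1=1$, a contradiction. So $\beta_t=1$, and (4.5) with $\tau_i'=N$ forces $t=N$. This is (4.6). ∎

## 5. Locks made of random orthogonal matrices

Let $n=N^L$ and fix a unit vector $e\in\mathbb R^n$. A *lock with delay* $r\ge0$ consists of 32 *periods*. Each period has $L$ *keyed layers* followed by $r$ *plain layers*. A keyed layer $s$ holds $N$ orthogonal $n\times n$ matrices $U_{s,1},\dots,U_{s,N}$. A plain layer holds one.

A key $a\in[N]^L$ selects matrix number $a_j$ in the $j$th keyed layer of every period, and the only matrix in each plain layer. Let $U^a$ be the product of the selected matrices, with the first layer acting first.

The lock is *blank* if all its matrices are independent and Haar distributed. It is *set to* $a$ if this law is conditioned on the event
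$$\Omega_a=\{\|U^ae-e\|\le1/n\}.$$
For a blank lock, the probability $\pi>0$ of $\Omega_a$ does not depend on $a$.

For $u\in[1,N]^L$, let the $j$th keyed layer $s$ of each period act by $\sum_\ell\varphi(u_j-\ell)U_{s,\ell}$, and let $U(u)$ be the product of all layers. At most one term of each such sum is nonzero. Hence the *response* of the lock is
$$\alpha(u):=\langle e,U(u)e\rangle=\sum_a\langle e,U^ae\rangle\prod_j\varphi(u_j-a_j)^{32}.\tag{5.1}$$

**LEMMA 5.1.** *With probability at least $1-1/n$, the response is within $O(n^{-1/3})$ in the $C^1$ norm of $0$ if the lock is blank, and of $\prod_j\varphi(u_j-a_j)^{32}$ if it is set to $a$.*

*Proof.* Let $a'$ be any key to which the lock is not set. Then $U^{a'}$ contains a Haar factor independent of its other factors, so $U^{a'}e$ is uniform on the sphere. Thus $|\langle e,U^{a'}e\rangle|\le n^{-1/3}$ except with probability $2\exp(-n^{1/3}/2)$. Take a union bound over the $n$ keys and use (5.1). ∎

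A *query* asks for $Ug$ (forward) or $U^Tg$ (backward) for one matrix $U$ of the lock. A *round* is a batch of forward queries followed by a batch of backward queries. Each batch is chosen before any of its answers is seen. The next lemma is proved in the appendix.

**LEMMA 5.2.** *Let a blank lock with delay $r$ be queried adaptively for any number of rounds. Then let a key $a$ be drawn uniformly and independently and be revealed, and let at most $r$ further rounds follow. Suppose that the numbers of layers and of queries are at most $n^{1/100}$. With probability $1-O(n^{-1/3})$,*
$$\Pr(\Omega_a\mid a,\text{ all queries and answers})\ge(1-O(n^{-1/4}))\,\pi.$$

We now replace the functions $B_v$ by locks. Let the keys $a_v$ be independent and uniform, and put $R=N^{m/2}$. Write
$$G_{v'}=\sum_{j\le L}\sum_{\ell\le N}\mathbf 1[a_{v',j}=\ell]\,g_\ell(u(v')_j),\qquad g_\ell(s)=\frac1L\Big(1-\frac{(s-\ell)^2}{N^2}\Big).$$
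Then (4.2) becomes a sum of $O(N^{m+1})$ terms of the form
$$w\,\rho_P\,\chi_t(\tau_i)\,g\cdot\kappa B_v.\tag{5.2}$$
Here $w\in\{w_i,w_{i+1}\}$, and $\chi_t$ is the function of $\tau_i$ shown in (4.3) or (4.4). The factor $g$ is 1 or some $g_\ell(u(v')_j)$, and $\kappa$ is 1 or the corresponding indicator. Terms with $\kappa=0$ are kept, so the list of terms does not depend on the keys.

Give each term with $v\ne\emptyset$ its own lock, said to *belong to* $v$. Its delay is $R$ if $v$ has level $m$, and 0 otherwise. It is set to $a_v$ if $\kappa=1$ and is blank if $\kappa=0$. Given the keys, the locks are independent. Let $\tilde\Phi$ be the result of replacing each such $\kappa B_v$ by the response $\alpha(u(v))$. By the remark after (4.4),
$$\text{the laws of the locks belonging to }v_\nu\text{ are determined by }a_{v_1},\dots,a_{v_{\nu+1}}.\tag{5.3}$$
The terms without a lock depend on no key other than $a_{v_1}$.

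## 6. The hard symmetric cone program

In this section we rescale each variable affinely to $[0,1]$. This does not change the left side of (4.5).

**Families.** Put two terms (5.2) in the same *family* if they have the same level $i$, come from the same one of the six parts of (4.3)–(4.4), read the same register $u(v)$, and use the same variable in $g$. There are $O(1)$ families. The terms of a family are indexed by triples $(P,t,\ell)$, where $t$ or $\ell$ may be absent. The contribution of a family to $\tilde\Phi$ can be written as
$$W\,M_d\cdots M_1,\qquad W=N^2w,\quad d=O(1).\tag{6.1}$$
Each $M_s$ is a matrix of norm at most 1. It is either constant or a $C^2$ function of one variable with first and second derivatives $O(N^2)$.

To obtain (6.1), start from the scalar 1 and proceed as follows.

1. For each $j<i$, take the tensor product with $(\zeta_0(\tau_j-t))_{t<N}$, a vector of norm at most 1.
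2. Take tensor products with $(\chi_t)_t$, $(g_\ell)_\ell$, and $e$. Keep the blocks $(P,t,\ell)$ that occur in the family.
3. Apply the layers of the locks block by block, counting each run of $R$ plain layers as one factor. In a family without locks, multiply each block by its $\kappa$.
4. Take the inner product of each block with $e$, and sum over $t$ and $\ell$.
5. Contract with the vectors of item 1.

The norms in items 2 and 4 have upper bounds whose product is at most $2N^{3/2}\le N^2$. Rescaling these factors gives (6.1).

**Affine links.** Let $D=N^{20}$. Replace each nonconstant factor $M(\theta_k)$ by its Bernstein polynomial
$$\sum_{j=0}^D\binom Dj\theta_k^j(1-\theta_k)^{D-j}M(j/D).$$
This polynomial has norm at most 1 and is within $O(N^2/\sqrt D)=O(N^{-8})$ of $M$ in $C^1$, and within $O(N^2/D)$ uniformly. So the product in (6.1) changes by $O(N^{-8})$ in $C^1$.

The polynomial is computed by $D$ *variable links*
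$$z\mapsto(1-\theta_k)(z,0)+\theta_k(0,z),$$
each of which appends one block, followed by the *constant link* $[M(0),M(1/D),\dots,M(1)]$. The constant factors of (6.1) are also called constant links. Each family thus becomes a product $J_h\cdots J_1$ of $h=O(D)$ links. Every product of consecutive links has norm at most $\sqrt{D+1}$. The variable links involve neither keys nor locks.

**Penalties.** For each family introduce vectors $z=(z_1,\dots,z_h)$, where $z_h$ is a scalar, and set $z_0=1$. With $\Lambda=D^5$, define
$$\Psi(\theta,z)=\Lambda\sum_{s=1}^h\omega_s\|z_s-J_sz_{s-1}\|^2-z_h.\tag{6.2}$$
Here $\omega_s=1$ for a constant link, and $\omega_s=4/(4-\theta_k^2)$ for a link that depends on $\theta_k$. The point $z^0(\theta)$ with zero residuals has norm $O(D)$. We impose $\|z\|\le\varrho$, where $\varrho=O(D)$ is a fixed upper bound on $\|z^0\|+1$.

We minimize the sum of $W\Psi$ over all families, subject to $0\le\theta\le1$, after two modifications.

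First, for each family and each $k$, stack the residuals of the links depending on $\theta_k$ as $\eta-\theta_k\xi$. The vectors $\xi,\eta$ are known affine functions of $z$ with Lipschitz constants $O(1)$. We have the identity
$$\frac{4\|\eta-\theta_k\xi\|^2}{4-\theta_k^2}=\frac{\|2\xi+\eta\|^2}{2+\theta_k}+\frac{\|2\xi-\eta\|^2}{2-\theta_k}-4\|\xi\|^2.\tag{6.3}$$
Replace the two fractions on the right by new variables $s_\pm$, subject to
$$\|2\xi\pm\eta\|^2\le(2\pm\theta_k)s_\pm,\qquad s_\pm\le\bar s.\tag{6.4}$$
The constant $\bar s=O(D^2)$ is chosen to exceed all possible values of the fractions. The first inequalities in (6.4) are rotated second-order cone constraints.

Second, suppose that $J_s=O_R\cdots O_1$ is a run of plain layers, so that each $O_j$ is orthogonal. Replace $\|z_s-J_sz_{s-1}\|^2$ by
$$R\sum_{j=1}^R\|y_j-O_jy_{j-1}\|^2,\qquad y_0=z_{s-1},\quad y_R=z_s.\tag{6.5}$$
The new variables $y_1,\dots,y_{R-1}$ are subject to $\sum_{0<j<R}\|y_j\|^2\le R\varrho^2$.

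Call the resulting problem (P). Its objective is quadratic. Its feasible set is bounded, strictly feasible, and defined by $O(1)$ linear and second-order cone constraints. Taking the vector of all cone slacks as $x$ puts (P) in the form (1.1), because every variable is a linear function of this vector. The data $K,A,b,c$ are not random, $\vartheta=O(1)$, and the dimension is polynomial in $N$.

All families have $W\le N^2$, and those containing plain layers have $W\le N^2w_m\le N^2/R^2$. On the feasible set we therefore have
$$|q|=O(N^2\Lambda D\varrho^2)=O(N^{162}).\tag{6.6}$$

**LEMMA 6.1.** *Let $\epsilon_0=w_{m+1}D^{-20}$. At every $\epsilon_0$-KKT point of* (P)*, every variable $\theta_k$ of level $i$ satisfies*
$$(\theta_k'-\theta_k)\,\frac{\partial\tilde\Phi}{\partial\theta_k}(\theta)\le O(N^{-6})\,w_i\quad\text{for all }\theta_k'\in[0,1].$$

*Proof.* Write $\sum W\Psi=q_0(z)+\Gamma(\theta,z)$. Here $\Gamma$ is the weighted sum of the fractions on the right of (6.3), and $q_0$ is quadratic. We first show that for all admissible $(\theta',z')$,
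$$\langle\nabla q_0(z),z'-z\rangle+\Gamma(\theta',z')-\Gamma(\theta,z)\ge-\epsilon_0.\tag{6.7}$$

For each run of plain layers put
$$\bar y_j(z)=(1-j/R)\,O_j\cdots O_1z_{s-1}+(j/R)\,(O_R\cdots O_{j+1})^Tz_s.$$
Then (6.5) equals $\|z_s-J_sz_{s-1}\|^2$ plus a positive semidefinite form in $y-\bar y(z)$.

Apply (2.1) to the feasible point that has components $\theta'$, $z'$, $y'=\bar y(z')$, and has each $s_\pm'$ equal to its fraction. In this direction the derivative of each semidefinite form is $-2$ times its value, hence nonpositive. Also, each current $s_\pm$ is at least its fraction. This proves (6.7).

Next fix a family. The map from $z$ to the residuals $r_s=z_s-J_sz_{s-1}$ is an affine bijection, and its inverse has Lipschitz constant $O(D^2)$. Hence $\nabla_z^2\Psi\succeq I$. With $p_s=(J_h\cdots J_{s+1})^T$ we have
$$z_h=z_h^0+\sum_s\langle p_s,r_s\rangle,\qquad\sum_s\|p_s\|^2=O(D^2).$$
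The minimizer $\hat z$ of $\Psi(\theta,\cdot)$ therefore has residuals $p_s/(2\Lambda\omega_s)$. It follows that $\|\hat z-z^0\|=O(D^3/\Lambda)=O(D^{-2})$, so $\hat z$ is admissible. Writing $\partial_k=\partial/\partial\theta_k$, we get
$$\partial_k\Psi(\theta,\hat z)=-\sum_s\langle p_s,(\partial_kJ_s)\hat z_{s-1}\rangle+O(D^2/\Lambda)=-\partial_k(J_h\cdots J_1)+O(1/D).\tag{6.8}$$

In (6.7), change only this family, from $z$ to $z+t(\hat z-z)$. The Hessian of $\Gamma$ in these variables is $O(W\Lambda)$, so
$$W\,(t-O(\Lambda)t^2)\,\|z-\hat z\|^2\le\epsilon_0.$$
Taking $t$ to be a small multiple of $1/\Lambda$ gives $\|z-\hat z\|^2=O(D^{-15})$. The function $\partial_k\Psi$ is Lipschitz in $z$ with constant $O(\Lambda\varrho)=O(D^6)$. Hence $\partial_k\Psi(\theta,z)$ also equals the right side of (6.8).

Finally, in (6.7) change only $\theta_k$, by the amount $D^{-8}(\theta_k'-\theta_k)$. A variable of level $i$ occurs only in families of level at least $i$, and these have $W\le N^2w_i$. Thus $\partial_k^2\Gamma=O(N^2w_iD^7)$, and
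$$(\theta_k'-\theta_k)\sum W\,\partial_k\Psi(\theta,z)\ge-D^8\epsilon_0-O(N^2w_i/D).$$
Substitute (6.8) and the Bernstein error $O(N^{-8})$. The result follows. ∎

## 7. The lower bounds

We first express the calls of Definition 2.2 through queries to the locks.

**LEMMA 7.1.** *Suppose that $a_{v_1}$ is known.*

(a) *A block product of size $S$ for* (P) *can be computed in one round, with at most $2S$ queries to each matrix.*

(b) *Any call of size $S$ can be computed with $O(S^2)$ queries to each matrix. The families can be treated one at a time, in any order.*

*Proof.* The matrices of the locks enter $Q$ only through squared residuals of constant links and through (6.5). One forward batch evaluates these residuals, and one backward batch applies the transposes. This proves (a).

For (b), work in the variables of (P). The objective does not contain $\theta$, and $Q$ is block diagonal with one block for each family. This settles block products.

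Let $\mathcal H$ be the Hessian of the barrier at the point of a Krylov call, so that $Q_x=\mathcal H^{-1}Q$. Each constraint involves $\theta$ and at most one family. Taking the Schur complement onto the $\theta$ variables gives
$$\mathcal H^{-1}=\mathcal D+\mathcal R,$$
where $\mathcal D$ is block diagonal, $\mathcal R$ has rank at most $\dim\theta=O(1)$, and both are known.

Let $\mathcal V_j$ be spanned by the vectors $(\mathcal DQ)^ig$ with $i\le j$, where $g$ ranges over the submitted vectors and a basis of the range of $\mathcal R$. Then $Q_x\mathcal V_j\subseteq\mathcal V_{j+1}$. So it suffices to know $Q$ on $\mathcal V_j$ for $j<S$. Since $\mathcal DQ$ is block diagonal, the required products can be formed separately in each family. ∎

*Proof of Theorem* 2.1. Choose an even $m$ with $900/(m+600)<\delta$, and put $N=\lfloor\epsilon^{-1/(m+600)}\rfloor$. The number of nodes of level $m$ is $T_m=N(N-1)^{m-1}$. For small $\epsilon$,
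$$RT_m\ge\epsilon^{-3/2+\delta},\qquad T-2\ge\epsilon^{-1+\delta}.$$

The numbers of locks, of layers, and of queries needed in Lemma 7.1 are $O(N^{C_1})$, where $C_1$ depends only on $m$ and $\gamma$. Choose $L$ so large that these numbers are at most $n^{1/100}$, that $N^{10}\le n^{1/100}$, and that $n^{-1/5}\le\epsilon$. Then $\vartheta$ is bounded in terms of $\delta$ and $\gamma$.

Divide the objective of (P) by $N^{163}$. By (6.6), the problem is now normalized. Since $N^{163}\epsilon\le\epsilon_0$, Lemma 6.1 applies to its $\epsilon$-KKT points. By Lemma 5.1, except with probability $n^{-0.99}$, the derivatives of $\Phi$ and $\tilde\Phi$ in the variables of level $i$ differ by $O(N^{-6})w_i$. In that case Lemma 4.1 shows that every $\epsilon$-KKT point reveals $a_{v_T}$ by rounding.

It remains to bound the probability of guessing $a_{v_T}$. We may fix the random choices of the algorithm.

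Consider the following *delayed experiment*. All locks start blank. The keys are drawn one at a time, in order, with $a_{v_1}$ drawn before any query. Immediately after $a_{v_{\nu+1}}$ is drawn, the locks belonging to $v_\nu$ are *committed*. The locks belonging to $v_T$ are committed at the end.

To commit a lock $\lambda$ that should be set, which is decided by (5.3), let $\pi_\lambda$ be the conditional probability of $\Omega_{a_{v_\nu}}$ given its queries and answers so far. If $\pi_\lambda>0$, resample the lock conditionally on those answers and on $\Omega_{a_{v_\nu}}$. Other locks are left unchanged.

The calls of the algorithm are scheduled as follows.

- In case (a), if $v_\nu$ has level $m$, we answer $R$ calls between the draws of $a_{v_\nu}$ and $a_{v_{\nu+1}}$. For other nodes we answer none. This accommodates $RT_m$ calls.
- In case (b), we answer call number $\nu\le T-2$ in three stages. First we treat the families whose locks do not read $u(v_\nu)$. Then we draw $a_{v_{\nu+1}}$ and commit the locks belonging to $v_\nu$. Then we treat the remaining families.

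In case (a), a lock with delay $r$ is queried in at most $r$ rounds between the draw of its key and its commitment. In case (b) it is not queried at all in this interval, because consecutive nodes use different registers. Lemma 5.2 therefore applies to every lock. With probability $1-O(n^{-0.32})$,
$$\pi_\lambda\ge(1-O(n^{-1/4}))\,\pi\quad\text{for every lock }\lambda\text{ that should be set}.\tag{7.1}$$
In both cases $a_{v_T}$ is drawn after the last call. So in the delayed experiment the algorithm guesses it with probability $1/n$.

Now compare the delayed experiment with the true one. In both, the run of the algorithm is the same function of the keys and the final matrices. Take as reference the law with uniform keys and blank locks. On the event (7.1), the true and delayed laws have the densities
$$\prod_\lambda\frac{\mathbf 1_{\Omega_\lambda}}{\pi}\qquad\text{and}\qquad\prod_\lambda\frac{\mathbf 1_{\Omega_\lambda}}{\pi_\lambda}.$$
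The products run over the locks that should be set, and $\Omega_\lambda$ is the corresponding event. There are at most $n^{1/100}$ locks, so on (7.1) the first density is at least $1-O(n^{-0.24})$ times the second.

Hence the algorithm misses $a_{v_T}$ in the true experiment with probability $1-O(n^{-0.24})$. It returns an $\epsilon$-KKT point with probability $O(n^{-0.24})\le n^{-1/5}\le\epsilon$. ∎

## 8. Concluding remarks

Theorems 2.1 and 3.1 show that a barrier combined with truncated conjugate gradients has the best possible exponents of $1/\epsilon$ among matrix-free methods for general symmetric cones. A preconditioner built from the constraints and from products with $Q$ may help greatly in practice. It cannot lower the worst-case exponent $3/2$, and neither can subspace recycling or block methods of a fixed polynomial width.

The parameter $\vartheta_0$ grows as $\delta$ decreases, and the construction is asymptotic, with large constants. We have not determined the best exponent for a given small $\vartheta$. We also leave open whether about $1/\epsilon$ iterations are needed when $Q$ may be factorized.

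## Appendix. Proof of Lemma 5.2

Put $k=n^{1/100}$ and $\nu=kn^{-1/3}$. Call a round *early* if it precedes the draw of $a$, and *late* otherwise.

**The known parts of the matrices.** Before answering a batch, orthonormalize the vectors submitted to each matrix, against one another and against the subspace on which the answer is already known. Then draw the answers one at a time.

By invariance of Haar measure, given the past the matrices are independent, and each is uniform among the orthogonal matrices consistent with its answers. Each new answer is thus uniform on the unit sphere of a subspace of dimension at least $n-k$. Except with probability $1/n$, every answer has inner product at most $n^{-1/3}$ in absolute value with every query or answer vector determined before it. Assume this from now on.

Each query gives unit vectors $x,y$ with $y=Ux$. For each matrix, let $X$ be the sum of $yx^T$ over its forward queries, and let $Y$ be the sum over its backward queries. Put $Z=X+Y$. These matrices and all their subsums are partial isometries of rank at most $k$. Write $U_s,X_s,Y_s,Z_s$ for the matrices selected by $a$ in layer $s$. The inner products occurring in $Y_{s+1}X_s$ are between two answers, so
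$$\|Y_{s+1}X_s\|\le\nu.\tag{A.1}$$

**Long products of known parts are small.** Let $X_s^{[j]}$ be the part of $X_s$ that comes from late rounds $j,\dots,r$, and put $X_s^{[r+1]}=0$. Forward queries made up to late round $j$ are determined before the forward answers of that round. Hence
$$\|(X_{s+1}-X_{s+1}^{[j+1]})X_s^{[j]}\|\le\nu.$$
Applying this $r$ times gives
$$\|X_{s+r}\cdots X_{s+1}X_s^{[1]}\|\le r\nu.\tag{A.2}$$

Let $X^0_{s,\ell}$ be the early forward part of $U_{s,\ell}$. The answers are nearly orthonormal, so $\sum_\ell X^0_{s,\ell}(X^0_{s,\ell})^T$ has norm at most 2 and trace at most $k$. Number the keyed layers of one period $1,\dots,L$. Summing successively over $a_1,\dots,a_L$ gives
$$\sum_{a\in[N]^L}\|X^0_{L,a_L}\cdots X^0_{1,a_1}\|_F^2\le2^Lk.$$
The key is independent of the early rounds. By Markov's inequality, except with probability $O(n^{-1/3})$, the selected product has norm at most $\nu$ in every period.

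Now expand $X_L\cdots X_1$ according to the first layer in which the late part is used, and apply (A.2). The product of the $X_s$ over a whole period has norm at most $\nu+Lr\nu=O(k\nu)$. By transposition, the same bound holds for the product of the $Y_s$ over $r$ plain layers followed by $L$ keyed layers. Both bounds therefore hold over any $2(L+r)$ consecutive layers.

Take any $l=4(L+r)$ consecutive layers and number them $1,\dots,l$. Expand $Z_l\cdots Z_1$ according to the first layer in which $X$ is used, and apply (A.1) repeatedly. This gives
$$\Big\|Z_l\cdots Z_1-\sum_{s=0}^lX_l\cdots X_{s+1}Y_s\cdots Y_1\Big\|\le l^2\nu.$$
Each term of the sum contains $2(L+r)$ consecutive factors of one kind. Therefore
$$\|Z_l\cdots Z_1\|=O(k^2\nu)\le n^{-1/4}.\tag{A.3}$$

**Mixing.** Condition on $a$ and on queries and answers for which (A.3) holds. Let $h=4l$, which is half the number of layers. Put $\xi_0=e$ and $\xi_s=U_s\xi_{s-1}$. Then
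$$\xi_s=Z_s\xi_{s-1}+\eta_s.$$
Given the past, $\eta_s$ is uniform on the sphere of radius $(1-\|Z_s\xi_{s-1}\|^2)^{1/2}$ in the orthogonal complement of the range of $Z_s$.

Write $Z_{s:j}=Z_s\cdots Z_j$. The $\eta_j$ are martingale differences, so for $s>l$,
$$\mathbb E\|Z_s\xi_{s-1}\|^2=\|Z_{s:1}e\|^2+\sum_{j<s}\mathbb E\|Z_{s:j+1}\eta_j\|^2\le n^{-1/2}+\frac{k^2}{n-k}.\tag{A.4}$$

We use a theorem of Diaconis and Freedman [6]: for $k\le n'/2$, any $k$ coordinates of a uniform unit vector in $\mathbb R^{n'}$ are within $O(k/n')$ of $N(0,I/n')$ in total variation. Let $g_s\sim N(0,(I-Z_sZ_s^T)/n)$ be independent. Since $Z_{h:s+1}$ has rank at most $k$, the conditional law of $Z_{h:s+1}\eta_s$ is within
$$O(k\|Z_s\xi_{s-1}\|^2+k^2/n)$$
of the law of $Z_{h:s+1}g_s$.

Sum these errors over $l<s<h$ and use (A.4). Up to total variation $O(k^2n^{-1/2})$, the vector $Z_h\xi_{h-1}$ has the law of
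$$M\xi_l+\sum_{l<s<h}Z_{h:s+1}g_s,\qquad M=Z_{h:l+1}.$$
Given $\xi_l$, this vector is Gaussian, and its covariance telescopes to $(Z_hZ_h^T-MM^T)/n$. By (A.3), $\|M\|\le n^{-3/4}$. So the law of $Z_h\xi_{h-1}$ is within $O(n^{-1/4})$ of $N(0,Z_hZ_h^T/n)$. By [6] again, it is within $O(n^{-1/4})$ of the law of $Z_h\xi$ for a uniform unit vector $\xi$.

The last transition depends on $\xi_{h-1}$ only through $Z_h\xi_{h-1}$, and it preserves the uniform law. Hence $\xi_h$ is within $O(n^{-1/4})$ of uniform in total variation.

**Conclusion.** The same argument applies to $\xi'=(U_{2h}\cdots U_{h+1})^Te$. The vectors $\xi_h$ and $\xi'$ are conditionally independent, and $\Omega_a=\{\|\xi_h-\xi'\|\le1/n\}$.

Their laws dominate measures with densities $f,f'$ relative to the uniform law, where $0\le f,f'\le1$ and both have integral $1-O(n^{-1/4})$. Since $f(\xi)f'(\xi')\ge f(\xi)+f'(\xi')-1$, the conditional probability of $\Omega_a$ is at least
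$$\iint_{\|\xi-\xi'\|\le1/n}\big(f(\xi)+f'(\xi')-1\big)\,d\xi\,d\xi'=(1-O(n^{-1/4}))\,\pi.\qquad∎$$
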